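# HARDY FIELDS AND SYSTEMS OF LINEAR DIFFERENTIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper proves an existence theorem for finite systems of linear ordinary differential inequalities, of any order and in any number of unknown functions, which are to hold for all sufficiently large $t$. The coefficients are assumed to lie in a Hardy field, as rational, semialgebraic and logarithmico-exponential functions do. The theorem says that if such a system has any solution, however irregular, then it has a solution in a Hardy field. Thus linear inequalities of this kind never force oscillation. When the coefficients are semialgebraic over the rationals, it follows that solvability can be decided by an algorithm.

The question comes from Rockafellar [8], who asked what can replace compactness in passing from the finite subsystems of an infinite convex system to the whole. In $R^n$ he found a sufficient condition involving only the behavior of the constraints along rays. A differential inequality is an infinite family of affine constraints on a function, and here the finite subsystems reveal very little. For instance,

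$$y\ge 0,\qquad y'\le -t^{-q}\tag{1.1}$$

can be solved on every compact subinterval of $(0,\infty)$, but it can be solved near $+\infty$ only if $q>1$. We obtain a necessary and sufficient criterion in which the elements of a Hardy field take over the role of the rays.

Some special cases are classical. For $y''+qy\le 0$, $y>0$, the existence statement follows from Sturm's comparison theorem and the theory of second order equations over Hardy fields [5], [9], [3]. Many criteria for eventually positive solutions of particular higher order problems are collected in [6]. The closest earlier work is that of Aschenbrenner, van den Dries and van der Hoeven [1], [2], on which we depend. They determine the solutions of linear *equations* over a maximal Hardy field, and they show how to decide whether a system has a solution *in such a field*. What we add is that, for linear inequalities, nothing is lost by looking only there. In discrete time with constant coefficients, the corresponding decision problem is the termination problem for linear constraint loops. After partial results in [10] and [4], it was recently settled in [11] and [12]. Our setting is continuous time with variable coefficients.

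The proof removes the differential relations one at a time. A relation is first integrated until it says that two sums of non-negative functions are equal. It is then solved by the Riesz decomposition, much as in the double description method [7]. Integration loses information about signs, and we recover this information from a generalized limit, of the Banach type, which obeys l'Hôpital's rule in both directions.

We also apply the theorem to the minimization of convex functions of bounded outputs at infinity. These problems reduce to finite-dimensional programs of the kind studied in [8]. We do not treat nonlinear convex constraints imposed at each individual $t$, and we give no bound for the running time of the algorithm.

**2. Existence theorem.** All functions of $t$ are regarded as germs at $+\infty$. Equations and inequalities are to hold on some half-line, almost everywhere if the functions are merely measurable. Limits and bounds are likewise understood up to null sets. "Integrable" means integrable near $+\infty$.

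A *Hardy field* is a field of germs of real differentiable functions which is closed under differentiation. Each of its non-zero elements has a constant sign and a limit in $[-\infty,\infty]$. We write $f\prec g$, $f\preceq g$ or $f\sim g$ according as $f/g$ tends to $0$, is bounded, or tends to $1$.

Every Hardy field lies in a maximal one. Throughout the paper $H$ is a maximal Hardy field, $H_+$ is its set of positive elements, and $D=H[\partial]$ is the ring of linear differential operators over $H$. A *clock* is an element $\sigma\in H$ tending to $+\infty$. An operator is *oscillatory* if it has the form

$$g_1(\delta^2+1)g_2,\qquad \delta=(1/\sigma')\partial,\tag{2.1}$$

where $\sigma$ is a clock and $g_1,g_2\in H$ are non-zero. We use three known facts.

(H1) $H$ contains $R(t)$ and is real closed. It is closed under exponentials, logarithms of positive elements, and primitives [9].

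(H2) Every non-zero $L\in D$ maps $H$ onto $H$ [2].

(H3) Every non-zero $L\in D$ is a product of operators of order at most one and oscillatory operators [2].

(The last fact combines two results of [2]. Irreducible operators have order at most two, and an irreducible operator of order two has solutions $g\cos\sigma$ and $g\sin\sigma$, with $g\in H_+$ and $\sigma$ a clock.)

The ring $D$ acts on germs of distributions of finite order, and derivatives are taken in this sense. An *expression* in $y=\langle y_1,\dots,y_n\rangle$ is a map

$$F(y)=L_1y_1+\dots+L_ny_n+b,\qquad L_j\in D,\ b\in H.$$

THEOREM 1. *Let $F_1,\dots,F_k$ be expressions. Let $y$ be a vector of locally integrable functions for which every $F_i(y)$ is locally integrable. Then there exists $\hat y\in H^n$ with the following properties.*

(a) *If $F_i(y)=0$, then $F_i(\hat y)=0$. If $F_i(y)\ge0$ and $F_i(y)$ is not the zero germ, then $F_i(\hat y)>0$.*

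(b) *For every $i$, $\ \liminf F_i(y)\le\lim F_i(\hat y)\le\limsup F_i(y)$.*

(c) *If $F_1(y),\dots,F_p(y)$ are bounded, then for every finite convex function $f$ on $R^p$*

$$f(\lim F_1(\hat y),\dots,\lim F_p(\hat y))\le\limsup f(F_1(y),\dots,F_p(y)).$$

The proof occupies §3.

DEFINITION 1. A *linear system* over $H$ is a finite list of conditions on expressions, each of one of the forms

$$F(y)\ge0,\quad F(y)>0,\quad F(y)=0,\quad F(y)\text{ is bounded},\quad F(y)\to0,\quad F(y)\to+\infty.$$

A *solution* is a locally integrable $y$ for which all the expressions are locally integrable and satisfy their conditions. The system is *consistent* if it has a solution.

Parts (a) and (b) give the main conclusion at once.

COROLLARY 1. *A linear system over $H$ is consistent if and only if it has a solution in $H^n$.*

Conditions such as $F(y)=O(h)$ and $F(y)=o(h)$, with $h\in H_+$, are covered by dividing by $h$. Integrability of a non-negative $F(y)$ is covered by adding a bounded unknown whose derivative is $F(y)$.

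EXAMPLE 1. Every solution of $y>0$, $y\le t^{1/2}y'\le 2y$ lies between positive multiples of $e^{2\sqrt t}$ and $e^{4\sqrt t}$. So $H$ cannot be replaced by the exponential polynomials, even when the coefficients are algebraic.

EXAMPLE 2. The system $y''+y=0$, $y\ge1-t$ is solved on $[0,\infty)$ by $\cos t$. Every solution on that half-line oscillates, since $y(0)\ge 1$. On $[1,\infty)$ there is also the solution $0$. It is therefore essential that the half-line not be prescribed.

EXAMPLE 3. The system $y''+y=0$, $y^2+(y')^2\ge1$ has solutions, but none in a Hardy field. One non-convex constraint is thus enough to destroy the conclusion.

**3. Proof of existence theorem.** Let $\mathcal P$ be the set of germs of non-negative locally integrable functions. The first two lemmas provide the generalized limit.

For $f\in\mathcal P$, a clock $\sigma$, and $0<\epsilon<1$, put

$$M_\sigma(f,\epsilon)=\epsilon\int_{t_0}^\infty fe^{-\epsilon\sigma}\,d\sigma,$$

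where $t_0$ is large. A change of $t_0$ alters this by $O(\epsilon)$. Call $f$ *tempered* if $\limsup_{\epsilon\to0}M_\sigma(f,\epsilon)<\infty$ for some clock $\sigma$.

Fix an ultrafilter $\mathcal U$ on $(0,1)$ converging to $0$. Fix also an ultrafilter $\mathcal V$ on the set of clocks which contains $\{\sigma\mid\sigma\prec\tau\}$ for every clock $\tau$. This is possible because these sets are nested and $\log\tau\prec\tau$. Define

$$\mu(f)=\lim_{\mathcal V}\lim_{\mathcal U}M_\sigma(f,\epsilon)\quad\text{if $f$ is tempered},\qquad\mu(f)=\infty\quad\text{otherwise}.$$

LEMMA 1. *The functional $\mu$ is finite on tempered germs. It is additive, positively homogeneous and monotone, and $\liminf f\le\mu(f)\le\limsup f$. If $g\in H_+$ has limit $c\in[0,\infty]$, then*

$$\mu(gf)=c\,\mu(f)\tag{3.1}$$

*unless the product has the form $0\cdot\infty$ or $\infty\cdot 0$.*

*Proof.* Suppose the clock $\tau$ shows that $f$ is tempered. Taking $\epsilon=1/\tau(T)$, we find a constant $C$ such that $\int_{t_0}^Tf\,d\tau\le C\tau(T)$ for all large $T$.

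Let $\sigma\prec\tau$ be a clock. Then $w=\sigma'/\tau'$ belongs to $H_+$ and tends to $0$, so it decreases. The same is true of $\omega=\epsilon we^{-\epsilon\sigma}$. After increasing $t_0$, two integrations by parts give

$$M_\sigma(f,\epsilon)=\int_{t_0}^\infty f\omega\,d\tau\le C\tau(t_0)\omega(t_0)+C\int_{t_0}^\infty\omega\,d\tau\le O(\epsilon)+C.$$

Hence $\mu(f)\le C$, and every clock $\sigma\prec\tau$ also shows that $f$ is tempered. Consequently a sum of two germs is tempered exactly when both are. Additivity, homogeneity and monotonicity follow. The remaining assertions follow from these properties and $\mu(1)=1$.

For non-zero $s\in\mathcal P$ let

$$Is=\int_t^\infty s\quad\text{if $s$ is integrable},\qquad Is=\text{any primitive of }s\quad\text{otherwise}.$$

Thus $Is$ is positive, and tends to $0$ in the first case and to $\infty$ in the second. By (H1), $I$ maps $H_+$ into $H_+$.

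LEMMA 2. *If $s\in\mathcal P$ is non-zero and $h\in H_+$, then*

$$\mu(Is/Ih)=\mu(s/h).\tag{3.2}$$

*The common value is $0$ if only $s$ is integrable, and $\infty$ if only $h$ is integrable.*

*Proof.* Use the clock $\tau=|\log Ih|$ as independent variable, and put $f=s/h$. Let $\sigma\prec\tau$ be a clock, and put $w=d\sigma/d\tau$ and $\omega=\epsilon we^{-\epsilon\sigma}$.

The derivative $d\log w/d\tau$ has a limit. The limit is not positive because $w\to0$, and not negative because $\int w\,d\tau=\infty$. Hence, given $0<\eta<1$, there is a $\tau_0$ such that

$$|d\log\omega/d\tau|\le\eta\qquad\text{for all }\tau\ge\tau_0,\ 0<\epsilon<1.\tag{3.3}$$

Suppose first that only $h$ is integrable. Then $\int fe^{-\tau}d\tau=\int s\,dt=\infty$. By (3.3), $M_\sigma(f,\epsilon)=\infty$ for every $\epsilon$ and every $\sigma\prec\tau$, so $\mu(f)=\infty$. Also $Is/Ih\to\infty$, which settles this case.

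In the other cases define $g$ by

$$g(\tau)=\int_{\tau_0}^\tau e^{u-\tau}f(u)\,du\qquad\text{or}\qquad g(\tau)=\int_\tau^\infty e^{\tau-u}f(u)\,du,$$

according as $h$ is non-integrable or integrable. By Tonelli's theorem, $\int_{\tau_0}^\infty g\omega\,d\tau=\int_{\tau_0}^\infty f\tilde\omega\,du$, where respectively

$$\tilde\omega(u)=\int_u^\infty e^{u-\tau}\omega(\tau)\,d\tau\qquad\text{or}\qquad\tilde\omega(u)=\int_{\tau_0}^ue^{\tau-u}\omega(\tau)\,d\tau .$$

By (3.3), $\tilde\omega\le\omega/(1-\eta)$, and $\tilde\omega\ge(1-\eta)\omega$ beyond a point independent of $\epsilon$. Therefore

$$(1-\eta)M_\sigma(f,\epsilon)-O(\epsilon)\le M_\sigma(g,\epsilon)\le(1-\eta)^{-1}M_\sigma(f,\epsilon)+O(\epsilon).$$

In each of these cases $g-Is/Ih\to0$. As $\eta$ is arbitrary, $f$ is tempered exactly when $Is/Ih$ is, and (3.2) holds. If only $s$ is integrable, then $Is/Ih\to0$.

We next collect some algebra. An operator is *split* if it is a product of copies of $\partial$ and non-zero elements of $H$. For $L\ne0$ let $\ker L$ be its kernel in $H$, and put

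$$d(L)=\operatorname{ord}L-\dim\ker L\ \ge0.$$

LEMMA 3. (a) *For non-zero operators, $d(L_1L_2)=d(L_1)+d(L_2)$, and $L$ is split if and only if $d(L)=0$.*

(b) *A non-zero operator which is not split has an oscillatory right factor.*

(c) *If $L_1,\dots,L_m$ are split, there are split operators $A,B_1,\dots,B_m$ with $L_iB_i=A$ for all $i$.*

(d) *If $Q$ is oscillatory and $K\in D$, there are $N,K'\in D$ such that $NK=K'Q$ and $N$ is injective on $H$.*

(e) *If $A$ is split and $b\in H$, every distribution $v$ with $Av=b$ belongs to $H$.*

*Proof.* (a). Additivity follows from (H2), and shows that $d$ vanishes on split operators. If $Lv=0$ with $0\ne v\in H$, then $L=L_1\partial v^{-1}$ for some $L_1$. This gives the converse by induction on the order.

The same induction shows that every finite-dimensional real subspace $V$ of $H$ is the kernel of a split operator $B$. By division with remainder, every operator annihilating $V$ is a left multiple of $B$. Note also that formal adjoints of split or oscillatory operators are of the same type. An oscillatory operator has no kernel in $H$, whereas an operator of order one has a non-zero kernel by (H1).

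(b). Write $L^*=XB$, where $B$ is split and $\ker B=\ker L^*$. Then $\ker X=0$ by (H2), and $X$ has positive order. Since dimensions of kernels add, no factor of order one occurs when $X$ is factored by (H3). So $X$ is a product of oscillatory operators, and $L=B^*X^*$ has the required form.

(c). Let $A^*$ be split with kernel $\sum\ker L_i^*$. Then $A^*=B_i^*L_i^*$ for some $B_i$, and $B_i$ is split by (a).

(d). The left ideal $\{X\mid XK\in DQ\}$ has a generator $N$, and $D/DN$ embeds in $D/DQ$. The latter module is simple and of dimension two over $H$, because $Q$ has no right factor of order one. Hence $N$ is a unit or is irreducible of order two. In either case $\ker N=0$.

(e). Apply (H1) to one factor at a time.

DEFINITION 2. Let $\Theta$ be a finite subset of $H_+$, and let $s\in\mathcal P$ be non-zero. An element $\hat s$ *matches $s$ on $\Theta$* if $\hat s\in H_+$ and

$$\lim\hat s/h=\mu(s/h)\qquad\text{for every }h\in\Theta.$$

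The zero germ is matched only by $0$.

Since $\mu$ is additive, a sum of matching elements matches the sum. By (3.1), if $\lim\hat s/h=\mu(s/h)\in(0,\infty)$ for a single $h\in H_+$, then $\hat s$ matches $s$ on every $\Theta$.

The next two lemmas are the changes of variable used in the elimination.

LEMMA 4. *Let $s\in\mathcal P$ be non-zero and let $B$ be split. There exist a non-zero $S\in\mathcal P$ and a sign $\varepsilon$ such that $s=\varepsilon BS$ and the following holds. For each finite $\Theta$ there is a finite $\Theta'$ such that $\varepsilon B\hat S$ matches $s$ on $\Theta$ whenever $\hat S$ matches $S$ on $\Theta'$.*

*Proof.* The assertion passes from two operators to their product, and it is clear for elements of $H$. Let $B=\partial$. Take $S=Is$ and $\Theta'=\{1\}\cup\{Ih\mid h\in\Theta\}$.

Since $1\in\Theta'$, the element $\hat S$ has the same limit as $S$, namely $0$ or $\infty$. Therefore $\hat s=\varepsilon\hat S'$ is positive, and $\hat S$ is a permissible choice of $I\hat s$. Applying Lemma 2 twice,

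$$\lim\hat s/h=\lim\hat S/Ih=\mu(S/Ih)=\mu(s/h)\qquad(h\in\Theta).$$

An oscillatory operator has no inverse preserving $\mathcal P$, so it must be handled differently. We exchange it for a split operator.

LEMMA 5. *Let $s\in\mathcal P$ be non-zero and let $Q$ be oscillatory. There exist a non-zero $S\in\mathcal P$ and a split operator $A$ such that $Qs=AS$ and the following holds. For each finite $\Theta$ there is a finite $\Theta'$ such that, whenever $\hat S$ matches $S$ on $\Theta'$, the unique $\hat s\in H$ with $Q\hat s=A\hat S$ matches $s$ on $\Theta$.*

*Proof.* In (2.1) we may take $g_2>0$. Absorbing $g_2$ into $s$ and $g_1$ into $A$, we may assume $Q=\delta^2+1$.

Define the *rate* of a non-zero locally integrable $f$ by

$$\rho(f)=\inf\Big\{c\in R\ \Big|\ \int^\infty e^{-c\sigma}|f|\,d\sigma<\infty\Big\}\in[-\infty,\infty].$$

The last sentence of Lemma 2 shows that

$$\mu(s/e^{c\sigma})=\infty\ \text{ for }c<\rho(s),\qquad\mu(s/e^{c\sigma})=0\ \text{ for }c>\rho(s).\tag{3.4}$$

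For non-zero $f\in H$, the rate is the limit of $u=\delta f/f$. If $\varphi$ is a non-zero real polynomial of which $\rho(f)$ is not a root, then

$$\varphi(\delta)f\sim\varphi(u)f,\qquad\rho(\varphi(\delta)f)=\rho(f).\tag{3.5}$$

To see this, note that $\delta g\to0$ for every bounded $g\in H$. If $u$ is bounded, it follows that $\delta^jf/f\to\rho(f)^j$, which gives (3.5). If $|u|\to\infty$, then $\delta(1/u)\to0$, so $\delta u/u\prec u$. Any $g\in H$ with $g\sim u^jf$ then satisfies $\delta g/g\sim u$. By induction $\delta^jf\sim u^jf$, with the same rate as $f$, and (3.5) again follows.

Choose $a>0$ so that neither $a$ nor $b=-1/a$ equals $\rho(s)$. With $\alpha=1/(1+a^2)$ and $\beta=1-\alpha$, we have

$$\delta^2+1=\alpha(\delta-a)^2+\beta(\delta-b)^2.\tag{3.6}$$

Put $A=(\delta-a)^2(\delta-b)^2$. For non-zero $f\in\mathcal P$ put

$$J_cf=e^{c\sigma}I\big(\sigma'I(\sigma'e^{-c\sigma}f)\big),\qquad Tf=\alpha J_bf+\beta J_af .$$

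If $c<\rho(f)$, both integrands in $J_cf$ are non-integrable. If $c>\rho(f)$, both are integrable. In either case $(\delta-c)^2J_cf=f$. Thus (3.6) gives

$$ATf=Qf\qquad\text{if }\rho(f)\ne a,b.\tag{3.7}$$

For $h\in H_+$, Lemma 2 gives $\mu(J_cf/J_ch)=\mu(f/h)$. The quotient $Tf/Th$ is a convex combination of two such quotients, with weights in $H_+$. By Lemma 1, therefore,

$$\mu(Tf/Th)=\mu(f/h).\tag{3.8}$$

Direct integration shows that $Te^{c\sigma}/e^{c\sigma}$ has a finite positive limit when $c\ne a,b$.

Now take $S=Ts$, so that $AS=Qs$ by (3.7). Choose $a'$ strictly between $a$ and $\rho(s)$, and $b'$ strictly between $b$ and $\rho(s)$, both different from $a$ and $b$. Let

$$\Theta'=\{Th\mid h\in\Theta\cup\{e^{a'\sigma},e^{b'\sigma}\}\}.$$

Suppose $\hat S$ matches $S$ on $\Theta'$, and put $\hat\rho=\rho(\hat S)$. If $a<a'<\rho(s)$, then (3.4) and (3.8) give $\hat S/e^{a'\sigma}\to\infty$, so $\hat\rho\ge a'$. If $\rho(s)<a'<a$, they give $\hat\rho\le a'$. The same applies to $b$. Hence $\hat\rho\ne a,b$.

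By (3.5), $A\hat S$ is positive and has rate $\hat\rho$. In particular $\hat s\ne0$. Applying (3.5) to $Q\hat s$, we see that $\hat s$ is positive and has rate $\hat\rho$.

It remains to show that $T\hat s\sim\hat S$. By (3.7) the difference $T\hat s-\hat S$ lies in $\ker A$, so it is zero or has rate $a$ or $b$. For $c>\hat\rho$ with $c\ne a,b$, (3.8) gives $T\hat s\prec e^{c\sigma}$. So a non-zero difference has rate at most $\hat\rho$, and hence less than $\hat\rho$. This proves $T\hat s\sim\hat S$. For $h\in\Theta$ we now obtain from (3.8)

$$\lim\hat s/h=\lim T\hat s/Th=\lim\hat S/Th=\mu(S/Th)=\mu(s/h).$$

LEMMA 6. *Suppose $s_1,\dots,s_m\in\mathcal P$ satisfy*

$$\sum_iL_{ji}s_i=b_j\qquad(j=1,\dots,r),\tag{3.9}$$

*where $L_{ji}\in D$ and $b_j\in H$. Then for every finite $\Theta\subset H_+$ the equations have a solution $\hat s_1,\dots,\hat s_m$ such that each $\hat s_i$ matches $s_i$ on $\Theta$.*

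*Proof.* We use induction on $r$, for all $m$ and $\Theta$ at once. Whenever an unknown has the zero germ as its given value, we set it equal to zero and delete it.

Let $r=0$, and consider one unknown $s$. If $\mu(s/h)=c\in(0,\infty)$ for some $h\in\Theta$, take $\hat s=ch$. Otherwise let $h_1$ be the largest member of $\Theta$ with $\mu(s/h_1)=\infty$, and $h_2$ the smallest with $\mu(s/h_2)=0$. By (3.1), $h_1\prec h_2$, and we take $\hat s=(h_1h_2)^{1/2}$. If only $h_1$ exists, take $th_1$. If only $h_2$ exists, take $h_2/t$. If $\Theta$ is empty, take $1$.

Now let $r\ge1$. We transform the system and its given solution in four steps. After each step, a solution of the new system which matches on a suitable finite set yields a solution of the old system which matches on $\Theta$. If the first equation contains no unknown, it reads $0=0$ and can be dropped at once.

*Step 1. Making the first equation split.* Suppose a non-zero coefficient $L_{1i}$ is not split. By Lemma 3b, $L_{1i}=LQ$ with $Q$ oscillatory. For $j\ge2$, Lemma 3d gives $N_jL_{ji}=K_jQ$ with $N_j$ injective on $H$. Apply $N_j$ to the $j$-th equation. The given solution is retained, and the set of solutions in $H$ does not change.

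The unknown $s_i$ now occurs only through $Qs_i$. Replace $Qs_i$ by $AS$ according to Lemma 5. The coefficient $LQ$ becomes $LA$, and $d(LA)=d(LQ)-2$. The other coefficients of the first equation are unchanged. After finitely many repetitions all its non-zero coefficients are split.

*Step 2. Integrating.* For the unknowns occurring in the first equation, choose split operators with $L_{1i}B_i=A$ by Lemma 3c. Substitute $s_i=\varepsilon_iB_iS_i$ throughout the system, according to Lemma 4. The first equation becomes $A(\sum\varepsilon_iS_i)=b_1$. By Lemma 3e, the given solution satisfies

$$\sum\varepsilon_iS_i=\kappa\tag{3.10}$$

for some $\kappa\in H$ with $A\kappa=b_1$. Replace the first equation by (3.10), which implies it.

*Step 3. Decomposing.* Move the negative terms of (3.10) to the opposite side. If $\kappa\ne0$, regard $|\kappa|$ as one more term $S_0$, which is not an unknown. The equation then reads $\sum_\alpha S_\alpha=\sum_\beta S_\beta$. Let $\Sigma$ be the common value for the given solution, and put

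$$u_{\alpha\beta}=S_\alpha S_\beta/\Sigma,$$

with $u_{\alpha\beta}=0$ where $\Sigma=0$. These germs belong to $\mathcal P$, and

$$S_\alpha=\sum_\beta u_{\alpha\beta},\qquad S_\beta=\sum_\alpha u_{\alpha\beta}.$$

Substitute these sums throughout for all the terms other than $S_0$. This is permissible because matching is additive.

If $\kappa=0$, the first equation becomes an identity, and the induction hypothesis finishes the proof. Otherwise it becomes

$$u_1+\dots+u_l=|\kappa|,\tag{3.11}$$

where $u_1,\dots,u_l$ are the new unknowns having $0$ as one of their indices.

*Step 4. Eliminating.* The numbers $c_\nu=\mu(u_\nu/|\kappa|)$ have sum $1$, so we may suppose $c_1>0$. Substitute $|\kappa|-u_2-\dots-u_l$ for $u_1$ in the other equations, and discard (3.11).

By induction, the remaining $r-1$ equations have a solution matching on the current finite set together with $|\kappa|$. Put $\hat u_1=|\kappa|-\hat u_2-\dots-\hat u_l$. Then

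$$\lim\hat u_1/|\kappa|=1-c_2-\dots-c_l=c_1\in(0,\infty).$$

Hence $\hat u_1$ is positive and matches $u_1$ on every finite set. This completes the induction.

*Proof of Theorem 1.* Split each $y_j$, and each $z_i=F_i(y)$, into its positive and negative parts. These germs satisfy

$$F_i(y^+-y^-)-z_i^++z_i^-=0\qquad(i=1,\dots,k),$$

which is a system of the form (3.9). Apply Lemma 6 with $\Theta=\{1\}$, and put $\hat y=\hat y^+-\hat y^-$. Part (a) holds because zero germs are matched by $0$ and the others by positive elements.

If $z_i$ is bounded on at least one side, then

$$\lim F_i(\hat y)=\mu(z_i^+)-\mu(z_i^-).$$

By Lemma 1 this number lies between $\liminf z_i$ and $\limsup z_i$. If $z_i$ is bounded on neither side, (b) asserts nothing.

On bounded germs, $z\mapsto\mu(z^+)-\mu(z^-)$ is linear, fixes constants, and is at most $\limsup z$. This proves (c) for affine $f$. For general $f$, use an affine minorant which agrees with $f$ at the limit point.

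**4. Deciding consistency.** Consider $H$ as an ordered differential field with the relation $\preceq$. We need one further known fact.

(H4) The first order theory of $H$ is decidable. Every subset of $R^l$ definable in $H$ without parameters is semialgebraic over the rationals.

Indeed, by [2], $H$ is a model of the complete decidable theory studied in [1, Chapter 16]. In any model of that theory, the definable sets of tuples of constants are semialgebraic. The statement about rational coefficients follows by using a model whose constants are the real algebraic numbers.

THEOREM 2. *Consider linear systems whose coefficients, including the terms $b$, are given as semialgebraic functions of $t$ over the rationals. There is an algorithm which decides whether such a system is consistent.*

*More generally, let the coefficients be semialgebraic over the rationals in $t$ and a parameter $q\in R^l$. Then the set of $q$ for which the system is consistent is semialgebraic over the rationals, and a description of it can be computed.*

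*Proof.* For fixed $q$, each coefficient $a(t,q)$ belongs to $H$ by (H1). It is obtained by interpreting the defining formula of $a$ in the real closed field $H$. Every condition in Definition 1 can be expressed by means of the order and $\preceq$. So there is a first order formula $\Phi(q)$ which says: the coordinates of $q$ are constants, and there exist $x,y_1,\dots,y_n$ such that $x'=1$ and $y$ solves the system with coefficients $a(x,q)$.

If the system is consistent, Corollary 1 shows that $\Phi(q)$ holds in $H$, with $x=t$. Conversely, suppose $\Phi(q)$ holds. Then $x=t+c$ for a real $c$, and $y(t-c)$ solves the original system.

By (H4), $\Phi$ is equivalent on $R^l$ to a Boolean combination of polynomial inequalities with rational coefficients. One can be found by listing all such combinations and deciding each equivalence in turn. The case $l=0$ is the first assertion.

COROLLARY. *If $l=1$ in Theorem 2, the values of $q$ for which the system is consistent form a finite union of points and intervals. All boundary points of this set are computable algebraic numbers.*

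The familiar instance is Kneser's constant: $y>0$, $t^2y''+qy\le0$ is consistent exactly when $q\le1/4$. The corollary shows that every one-parameter family covered by Theorem 2 has a sharp criterion of this type, whatever its order and its number of unknowns and inequalities.

**5. Minima of convex functions.** Fix inequalities $F_1(y)\ge0,\dots,F_k(y)\ge0$ and a vector $z(y)$ of $p$ further expressions. Call a solution $y$ *admissible* if $z(y)$ is bounded, and assume that one exists. Let $\Lambda\subseteq R^p$ be the set of limits of $z(y)$, taken over those admissible $y$ for which $z(y)$ converges.

THEOREM 3. (a) *For every admissible $y$ there is an $x\in\Lambda$ such that $f(x)\le\limsup f(z(y))$ for all finite convex functions $f$ on $R^p$.*

(b) *Every point of $\Lambda$ is the limit of $z(y)$ for some admissible $y\in H^n$.*

(c) *$\Lambda$ is a non-empty convex set whose closure is polyhedral.*

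*Proof.* Parts (a) and (b) follow from Theorem 1, and convexity is clear. It remains to describe the closure.

Homogenize all the expressions by multiplying their constant terms by a real variable $\lambda$, and put $F_0=\lambda$. Let $V$ be the real vector space of pairs $v=\langle\lambda,y\rangle\in R\times H^n$ for which $z(v)$ is bounded. Put

$$\pi(v)=\langle\lambda,\lim z(v)\rangle,\qquad C=\{v\in V\mid F_i(v)\ge0\text{ for }0\le i\le k\}.$$

By (b), $\Lambda$ is the section $\lambda=1$ of the cone $\pi(C)$.

Let $W$ consist of the $v\in V$ such that, for each $i$, $|F_i(v)|\le F_i(w)$ for some $w\in C$. This is a subspace containing $C$. Call an index $i$ *principal* if there is a $v_i\in C$ with $F_i(v_i)>0$ and $F_i(w)\preceq F_i(v_i)$ for all $w\in C$. For such an index,

$$\ell_i(v)=\lim F_i(v)/F_i(v_i)$$

is a linear functional on $W$. Let $C'$ be the subset of $W$ on which all these functionals are non-negative. Then $C\subseteq C'$. Moreover $\pi(C')$ is polyhedral, since $\pi$ and the $\ell_i$ factor through a finite-dimensional quotient of $W$.

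Let $v\in C'$. By adding finitely many elements of $C$, we find $w\in C$ with two properties. First, $F_i(w)\ge F_i(v_i)$ for each principal $i$. Second, $F_i(v)\prec F_i(w)$ for each other $i$ with $F_i(v)\ne0$. It follows that $v+\epsilon w\in C$ for every real $\epsilon>0$.

If $\pi(v)=\langle1,x\rangle$, we normalize the first coordinate of $\pi(v+\epsilon w)$ and let $\epsilon\to0$. This produces points of $\Lambda$ converging to $x$. Hence the closure of $\Lambda$ is the section $\lambda=1$ of $\pi(C')$, which is polyhedral.

Now let $f_0$ and $f_j$, $j\in J$, be finite convex functions on $R^p$, where $J$ may be infinite. Consider the program

$(\mathfrak P)$ minimize $\limsup f_0(z(y))$ over all admissible $y$ satisfying $\limsup f_j(z(y))\le0$ for every $j\in J$.

COROLLARY. *The program $(\mathfrak P)$ has the same infimum as the program of minimizing $f_0(x)$ subject to $x\in\Lambda$ and $f_j(x)\le0$ for $j\in J$. If either infimum is attained, both are, and then $(\mathfrak P)$ has a solution in $H^n$. If $J$ is finite and every $p+1$ or fewer of the constraints indexed by $J$ can be satisfied by an admissible $y$, then all of them can.*

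*Proof.* By Theorem 3a, every feasible $y$ yields a feasible $x$ of no greater cost. By Theorem 3b and continuity, every feasible $x$ yields a feasible $y\in H^n$ of equal cost. The last assertion is Helly's theorem for the convex sets $\{x\in\Lambda\mid f_j(x)\le0\}$.

When $\Lambda$ is closed, the reduced program is a convex program on a polyhedral set, and the existence theorem of [8] applies to it. For example, if also $J$ is empty and $f_0$ is a convex polynomial, then $(\mathfrak P)$ attains its infimum whenever that infimum is finite. Closedness is not automatic: for $y'=0$, $y\ge1/t$ and $z(y)=y$, one has $\Lambda=(0,\infty)$.
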